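# Strategic CTL with Counting Strategies Is Undecidable for Two Reachability Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Strategic CTL (SCTL) under *counting strategies*, which choose an action from the current global state and the number of visits made to it. We prove that model checking the fixed formula ⟨⟨1⟩⟩(∀F p ∧ ∀F q) is undecidable on finite turn-based models with two agents, perfect information and no clocks. The same problem is decidable both for memoryless strategies and for perfect recall.

We give matching upper bounds for untimed synchronous models with perfect information. Counting up to a finite cut-off always suffices, so SCTL model checking is Turing equivalent to the halting problem. However, no computable function bounds the number of changes of action that a winning strategy needs. Finally, we classify conjunctions of two or more unnested until and release goals by their operators. Model checking is undecidable if the operators include both ∀ and U, and is in NP otherwise.

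**Keywords:** model checking; strategy logics; counting strategies; undecidability

## 1 Introduction

Strategic CTL and its timed version STCTL, introduced by Arias, Jamroga, Penczek, Petrucci and Sidoruk [1], extend ATL [2] by allowing a whole branching-time formula under one strategic modality. An agent can thus be required to achieve several goals with the same strategy. Model checking SCTL under perfect information is decidable for memoryless strategies (Ir) and for perfect recall (IR). Extending this study to *counting strategies* is proposed in [1] as future work.

There are good reasons to expect a positive answer. Counting strategies lie between Ir and IR. Moreover, in discrete-time Timed ATL without punctual constraints, a counting strategy that changes its action at most once per state is as powerful as timed perfect recall [3].

In this paper we show that decidability fails at the first step beyond ATL. Our results concern finite synchronous models with perfect information, untimed unless stated otherwise.

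- Model checking ⟨⟨1⟩⟩(∀F p ∧ ∀F q) with counting strategies is $\Sigma^0_1$-complete. The number of goals is optimal, since with one goal the formula belongs to ATL.
- For this formula, no computable function of the model bounds the number of changes of action that are needed.
- In all of SCTL, strategies that stop counting at a finite cut-off suffice. Model checking the full logic therefore has exactly the degree of the halting problem.
- For conjunctions of two or more unnested goals, the operators ∀U, ∀R, ∃U, ∃R that occur determine whether model checking is undecidable or in NP.
- In continuous time, two clocks make a single reachability goal undecidable.

A counting strategy attaches an infinite word of actions to each state. The difficulty in the lower bound is that each word belongs to exactly one state. While one word is being read, the model has no hidden component in which to remember a letter of another word, or even which property is being checked. We solve the first problem by comparing words through their letter counts. We solve the second by using one goal to calibrate a write-once memory for the other.

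**Related Work.** Counting and threshold strategies are due to Knapik, André, Petrucci, Jamroga and Penczek [3], whose work is the closest to ours. We are not aware of an earlier undecidability result for them. Under perfect recall, our formula describes a generalised reachability game with two targets, which is solvable in polynomial time [4]. The undecidability proofs for ATL with perfect recall [5] and finite memory [6] use coalitions of imperfectly informed agents. Step-counter strategies [7] are a different class, as they count all steps of the play.

Graphs with a sequence of instructions at each vertex also underlie ARRIVAL [8] and reachability switching games [9]. There the sequences are periodic and given in the input, whereas here they must be synthesised. Our upper bounds borrow the description of paths by flows from [8, 9], the last-exit argument from [10], and infinite counter values from [11].

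**Outline.** Sec. 2 recalls the logic and defines counting strategies. Sec. 3 develops the reduction. Sec. 4 presents the model checking results, and Sec. 5 considers timed models. Sec. 6 concludes.

## 2 Reasoning about Counting Strategies

### 2.1 Syntax of SCTL and its Goals

The formulas of SCTL [1] are given by:

$$\varphi ::= \mathsf p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \langle\!\langle A\rangle\!\rangle\gamma,$$

$$\gamma ::= \varphi \mid \neg\gamma \mid \gamma\wedge\gamma \mid \forall \mathrm X\gamma \mid \forall(\gamma\,\mathrm U\,\gamma) \mid \exists(\gamma\,\mathrm U\,\gamma) \mid \forall(\gamma\,\mathrm R\,\gamma) \mid \exists(\gamma\,\mathrm R\,\gamma).$$

We write F γ for true U γ, and G γ for false R γ. A *goal* is a formula of type ∀U, ∃U, ∀R or ∃R whose two arguments are Boolean combinations of propositions.

### 2.2 Models

An untimed synchronous model $M$ has a finite set $S$ of global states labelled with propositions. At each state, every agent has a finite non-empty set of actions, and every joint action determines a successor. The transition table is given explicitly.

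Fix a coalition $A$. Let $Act_s$ be the set of its joint choices at $s$. For $a\in Act_s$, let $\delta(s,a)\neq\emptyset$ be the set of successors that the other agents can bring about.

Our lower bounds use *turn-based* models with two agents. These are graphs in which the owner of the current vertex picks an outgoing edge. Giving both agents this graph as their local automaton yields a multi-agent system in the sense of [1]. In it, each agent's local state determines the reachable global state.

### 2.3 Strategies and Semantics

**Definition 2.1 (Counting strategy [3]).** A counting strategy of an agent assigns an available action to each pair $(s,n)\in S\times\mathbb N_+$. This action is played on the $n$-th visit to $s$.

A joint counting strategy of $A$ is thus a family $w=(w_s)_{s\in S}$ of infinite words $w_s\in Act_s^\omega$, indexed from 1. It is *$k$-threshold* if each $w_s$ changes letter at most $k$ times. It has *cut-off* $N$ if each $w_s$ is constant after position $N$.

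A path $s_0s_1\dots$ is *consistent* with $w$ if $s_{m+1}\in\delta(s_m,w_{s_m}[n])$ at each step, where $n$ is the number of occurrences of $s_m$ in $s_0\dots s_m$.

**Definition 2.2 (Semantics).** We have $M,s\models\langle\!\langle A\rangle\!\rangle\gamma$ iff $w,s\models\gamma$ for some joint counting strategy $w$ of $A$. In $w,s\models\gamma$, a path quantifier ranges over the infinite paths from $s$ that are consistent with $w$. Temporal and Boolean operators have their usual meaning, and formulas $\varphi$ do not depend on $w$.

As in [1, Def. 3.4], a nested path quantifier starts a fresh outcome from the current state. This convention has no effect on conjunctions of goals, so none of our lower bounds depends on it.

## 3 Testing Counting Strategies

We first work with several small graphs that read the same words. They are combined into one model in Sec. 4.1.

### 3.1 Tapes and Tests

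A *tape* is a name with a finite non-empty alphabet. A *filling* $w$ assigns to each tape $t$ an infinite word $w_t$ over its alphabet.

**Definition 3.1 (Test).** A *test* is a finite directed multigraph with an initial vertex. Its vertices are:

- tapes, each with one outgoing edge per letter;
- *choice vertices*, each with at least one outgoing edge;
- two terminal vertices, ⊤ and ⊥.

A *run* on $w$ is a maximal path from the initial vertex that leaves each tape $t$, on its $n$-th visit, by the edge $w_t[n]$. The filling *passes* the test if all runs end in ⊤. It is *safe* for the test if no run ends in ⊥.

Different tests may share tapes, but a tape is a single vertex of each test in which it occurs.

A *counter* is a tape $x$ with alphabet {go, stop}. Its *value* $|x|\in\mathbb N\cup\{\infty\}$ is the number of letters before the first stop. We write $x:(u,u')$ if go leads to $u$ and stop leads to $u'$. We use the following elementary tests, where $x,y,x_c$ are counters and $B$ is a set of letters of a tape $t$.

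| Test | Initial vertex | Edges |
|---|---|---|
| Fin$(y)$ | $y$ | $y:(y,\top)$ |
| Leq$(x,y)$ | $x$ | $x:(y,\top)$, $y:(x,\bot)$ |
| Less$(x,y)$ | $y$ | $y:(x,\bot)$, $x:(y,\top)$ |
| Sum$((x_c)_c,y)$ | a choice vertex $o$ | $o\to x_c$ and $x_c:(y,\top)$ for all $c$; $y:(o,\bot)$ |
| First$(t,B)$ | $t$ | letters in $B$ lead to ⊤, the others to ⊥ |
| Cover$(y,x,t,B)$ | $y$ | $y:(d,\top)$, $x:(y,\bot)$; a private tape $d$ leads to $x$ on 0 and to $t$ on 1; $t$ leads to $y$ on $B$ and to ⊥ otherwise |

Following the runs gives these facts.

- Fin$(y)$ is passed iff $|y|<\infty$.
- A filling is safe for Leq$(x,y)$ iff $|x|\le|y|$. It passes iff, in addition, $|x|<\infty$.
- For First, both safety and passing mean $w_t[1]\in B$.
- If $|y|<\infty$, then Less, Sum and Cover have only finite runs, so safety and passing coincide. Less is then passed iff $|x|<|y|$, and Sum iff $\sum_c|x_c|\le|y|$.
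- Let $|x|\le|y|<\infty$. If Cover is passed, at most $|x|$ of its $|y|$ rounds go through $x$, so the first $|y|-|x|$ letters of $w_t$ lie in $B$. Conversely, if they do, Cover is passed with $w_d=0^{|x|}1^\omega$.

### 3.2 Comparing Two Tapes

Let $t\ne t'$ be tapes, and let $f,g$ map their alphabets to a finite set $C$. We define Mirror$(y;t,f;t',g)$ as a pair of tests with private counters $m_c$, for $c\in C$.

The first test starts at $y$. It has $y:(o,\top)$, where the choice vertex $o$ leads to $t$ and to $t'$. A letter $a$ leads from $t$ to $m_{f(a)}$, and from $t'$ to $m_{g(a)}$. Finally, $m_c:(y,\bot)$ for all $c$. The second test is Sum$((m_c)_c,y)$.

**Lemma 3.2.** *Let $|y|=n<\infty$. If $w$ is safe for both tests, then*

$$f(w_t[i])=g(w_{t'}[n+1-i])\qquad\text{for }1\le i\le n.\tag{1}$$

*Conversely, if (1) holds, the private counters can be filled so that both tests are passed.*

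*Proof.* For $0\le i\le n$, let $V_i\in\mathbb N^C$ count the occurrences of each element of $C$ in

$$f(w_t[1]),\dots,f(w_t[i]),\ g(w_{t'}[1]),\dots,g(w_{t'}[n-i]).$$

Put $V=(|m_c|)_{c\in C}$. Consider the run of the first test that chooses $t$ for $i$ rounds and then $t'$ for $n-i$ rounds. It avoids ⊥, so $V_i\le V$. The entries of $V_i$ sum to $n$, and by the second test those of $V$ sum to at most $n$. Hence $V_i=V$ for every $i$. The equality $V_i=V_{i-1}$ is precisely (1) at position $i$.

Conversely, (1) makes all the $V_i$ equal, and we take $V=V_0$. The second test is then passed. A run of the first test reads $i$ letters of $t$ and at most $n-i$ letters of $t'$, for some $i\le n$. It therefore reads only go at the counters $m_c$, and ends in ⊤ on its $(n+1)$-th visit to $y$. ∎

### 3.3 Encoding Tilings

A *Wang tile* is a unit square with coloured sides. A finite tile set $\mathcal T$ is *solvable* if translated copies of its tiles fill some non-empty rectangle, with adjacent sides of equal colour and all outer sides white.

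Solvability is $\Sigma^0_1$-hard, by a many-one reduction from Post's correspondence problem [12, Lemma 3.2]. That lemma uses some larger tiles, which can be cut into unit squares using fresh colours.

Let $\Gamma$ be the set of pairs consisting of a tile and a subset of its white sides, called *marked*. Each $a\in\Gamma$ has four labels $\mathrm{ea}(a)$, $\mathrm{we}(a)$, $\mathrm{no}(a)$, $\mathrm{so}(a)$, one for each side:

- a marked side has the special label $*$;
- the label of an unmarked east or west side records its colour, and which of the north and south sides are marked;
- the label of an unmarked north or south side records its colour, and which of the east and west sides are marked.

**Definition 3.3 (Code).** A word $u_1\dots u_n\in\Gamma^+$ is a *code* if there are $1\le h,v\le n$ such that:

- (C1) $\mathrm{we}(u_1)=\mathrm{so}(u_1)=*$;
- (C2) $\mathrm{ea}(u_i)=\mathrm{we}(u_{i+h})$ for $i\le n-h$, and $\mathrm{ea}(u_i)=*$ for $i>n-h$;
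- (C3) $\mathrm{no}(u_i)=\mathrm{so}(u_{i+v})$ for $i\le n-v$, and $\mathrm{no}(u_i)=*$ for $i>n-v$.

We allow an arbitrary shift $h$ because our tests do not force $h=1$.

**Lemma 3.4.** *The tile set $\mathcal T$ is solvable iff a code exists.*

*Proof.* Given a tiled rectangle, mark exactly its outer sides and list its tiles row by row from the south-west corner. This is a code with $h=1$ and $v$ equal to the width.

Conversely, take a code. By (C2), there is a least $m\ge0$ with $1+mh\le n$ and $\mathrm{ea}(u_{1+mh})=*$. Say that a position $j$ *starts a row* if $j+mh\le n$ and, among $u_j,u_{j+h},\dots,u_{j+mh}$, exactly the first letter has its west side marked and exactly the last has its east side marked. Position 1 starts a row, by (C1) and (C2).

By (C2), consecutive letters of a row have matching colours and the same north and south marks. Suppose that the north sides of the row at $j$ are unmarked. By (C3), all its positions are at most $n-v$. Moreover, the letters $v$ positions later have matching south colours and the same east and west marks. So $j+v$ starts a row.

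Since $v\ge1$, the sequence of rows at $1,1+v,\dots$ reaches a row whose north sides are all marked. The south sides of the first row are all marked, by (C1). These rows form the required rectangle. ∎

**Lemma 3.5.** *From $\mathcal T$ one can compute twelve tests, involving a counter $y$ and a tape $t$ and including* Fin$(y)$*, such that:*

*(a) if a code exists, some filling passes all of them;*

*(b) if $w$ is safe for all of them and $|y|<\infty$, then $w_t$ begins with a code.*

*Proof.* Take tapes $t,t'$ over $\Gamma$ and counters $y,y_h,y_v$. The tests are:

1. Fin$(y)$, First$(t,\{a:\mathrm{we}(a)=\mathrm{so}(a)=*\})$ and Mirror$(y;t,\mathrm{id};t',\mathrm{id})$;
2. Less$(y_h,y)$, Mirror$(y_h;t,\mathrm{ea};t',\mathrm{we})$ and Cover$(y,y_h,t',\{a:\mathrm{ea}(a)=*\})$;
3. Less$(y_v,y)$, Mirror$(y_v;t,\mathrm{no};t',\mathrm{so})$ and Cover$(y,y_v,t',\{a:\mathrm{no}(a)=*\})$.

For (b), put $n=|y|$, $h=n-|y_h|$, $v=n-|y_v|$ and $u_i=w_t[i]$. The Less tests give $1\le h,v\le n$. Group 1 gives (C1), and $w_{t'}[j]=u_{n+1-j}$ for $j\le n$. The mirror in group 2 then gives

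$$\mathrm{ea}(u_i)=\mathrm{we}(w_{t'}[n-h+1-i])=\mathrm{we}(u_{i+h})\qquad\text{for } i\le n-h.$$

The Cover test in group 2 says that $u_n,\dots,u_{n-h+1}$ have marked east sides. This proves (C2), and group 3 proves (C3) in the same way.

For (a), begin $w_t$ with the code and $w_{t'}$ with its reversal. Give $y,y_h,y_v$ the values $n,n-h,n-v$. Fill the private tapes as in Sec. 3.1 and Lemma 3.2. ∎

### 3.4 From Many Tests to Two

Let $G_1,\dots,G_k$ be tests with disjoint sets of choice vertices. Their *superposition* has all their vertices, a new initial choice vertex $\iota$, and a new choice vertex $[t,a]$ for each tape $t$ and letter $a$. The $a$-edge of $t$ leads to $[t,a]$. The remaining edges are coloured, and those of colour $i$ are:

- an *entry edge* from $\iota$ to the initial vertex of $G_i$;
- the edges leaving the choice vertices of $G_i$;
- an edge from $[t,a]$ to the $a$-successor of $t$ in $G_i$, for each tape $t$ of $G_i$ and letter $a$.

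The runs that use only colour $i$ correspond exactly to the runs of $G_i$. A run may also change colour, however, and then it can reject a correct filling. The next lemma lets the filling stop such runs, while a second test prevents it from stopping any others.

For tests without common tapes, *sequential composition* redirects the edges entering ⊤ in each test to the initial vertex of the next.

**Lemma 3.6.** *From tests $G_1,\dots,G_k$ one can compute tests $G$ and $D$, where $D$ has no choice vertices and uses only fresh counters, such that:*

*(a) every filling that passes all the $G_i$ extends to one that passes $G$ and $D$;*

*(b) if $w$ is safe for both $G$ and $D$ and passes at least one of them, then $w$ is safe for every $G_i$. If such a $w$ passes $G$, it passes every $G_i$.*

*Proof.* **Construction.** Start from the superposition. For each colour $i$ and each non-entry edge $e$ of a different colour, add a *latch* $(i,e)$. It consists of fresh counters $g_1,g_2,z_1,z_2,r$ and a choice vertex $c$.

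Subdivide the entry edge of colour $i$ by the *gate* $g_1$, and subdivide $e$ by the gate $g_2$. Gates on the same edge are placed in series, in any order. The edges of the latch are

$$g_j:(z_j,\ \text{next vertex on the subdivided edge}),\qquad z_j:(r,\bot),\qquad r:(c,\top),$$

together with $c\to g_1$, $c\to g_2$, $c\to r$ and $\iota\to r$. This defines $G$.

The test $D$ is a sequential composition in two phases. The first phase runs Leq$(z_1,r)$ for every latch, and the second runs Leq$(z_2,g_1)$ for every latch. No counter occurs twice in $D$.

**Proof of (a).** Fill every fresh counter with $\mathrm{go}\cdot\mathrm{stop}^\omega$. Then $D$ is passed.

Consider a run of $G$ and a latch. Each $z_j$ is visited at most once, so the latch never leads to ⊥. On first entering the latch, the run uses the only go of $r$ and arrives at $c$. From then on, visiting $r$, or visiting a gate of this latch for the first time, ends the run in ⊤. A gate visited earlier lets the run continue along its edge.

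Thus a run beginning with $\iota\to r$ ends in ⊤. Any other run can leave a latch only through the gate at which it first entered, and it cannot stay inside a latch forever.

A run that crosses the whole entry edge of colour $i$ has entered every latch $(i,e)$ at $g_1$. It therefore cannot cross any edge $e$ of another colour. After erasing the latch vertices, it is a run of $G_i$, possibly cut short by a move to ⊤. Since $G_i$ is passed, it ends in ⊤.

**Proof of (b).** We first show that every latch satisfies

$$|z_1|\le|r|\quad\text{and}\quad|z_1|<\infty.\tag{2}$$

This is immediate if $D$ is passed. If $G$ is passed, then $|r|<\infty$, since otherwise $\iota,r,c,r,c,\dots$ would be an infinite run. So every comparison in the first phase of $D$ terminates, and safety for $D$ gives (2).

Call a run of $G$ *faithful to $i$* if it takes only edges of colour $i$ at the choice vertices of the superposition, and at each vertex $c$ returns to the gate it came from. The two gates of a latch lie on edges of different colours, so a faithful run uses at most one of them.

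*Claim.* Suppose that a faithful run reaches a gate $g_j$ for which $|z_j|\le|r|$ and $|z_j|<\infty$. Then it leaves the latch by the stop edge of $g_j$ each time it enters, and $|g_j|\le|z_j|$.

Indeed, each visit of this run to $r$ directly follows a go at $z_j$. The run never reads stop at $z_j$, because $w$ is safe for $G$. Hence it visits $r$ at most $|z_j|$ times. It therefore neither reads stop at $r$ nor stays in the latch forever, and so it leaves as stated. Before leaving for the first time, it visits $z_j$ exactly $|g_j|$ times. This proves the claim.

Entry edges carry only gates $g_1$, and every gate $g_1$ lies on an entry edge. By (2), we can apply the claim to the successive gates on each entry edge. This gives $|g_1|\le|z_1|<\infty$ in every latch. Hence the comparisons in the second phase of $D$ also terminate, and safety gives

$$|z_2|\le|g_1|\le|z_1|\le|r|.$$

The claim now applies to all gates. Every run of $G_i$ can therefore be followed by a run of $G$ faithful to $i$, with the same result: ⊤, ⊥ or non-termination. Both assertions follow. ∎

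Apply Lemma 3.6 to the tests of Lemma 3.5. Let $D^+$ be $D$ followed by Fin$(y)$. It has exactly one run on each filling.

**Proposition 3.7.** *If $\mathcal T$ is solvable, some filling passes both $G$ and $D^+$. Conversely, if $w$ is safe for both and passes at least one, then $w_t$ begins with a code, and so $\mathcal T$ is solvable.*

*Proof.* The first statement follows from Lemmas 3.4, 3.5(a) and 3.6(a). For the second, $w$ is safe for all twelve tests by Lemma 3.6(b). If $w$ passes $D^+$, it passes Fin$(y)$. If it passes $G$, it passes all twelve tests, again including Fin$(y)$. So $|y|<\infty$, and Lemmas 3.5(b) and 3.4 apply. ∎

## 4 Model Checking Results

Table 1 compares our results with the two neighbouring classes of strategies. For ATL, the Ir and IR semantics coincide [2], so the counting semantics agrees with both.

| Formulas | Ir | Counting | IR |
|---|---|---|---|
| ATL | PTIME [2] | PTIME | PTIME [2] |
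| ⟨⟨A⟩⟩ over a conjunction of release goals | in NP [1] | **NP-complete** | in EXPTIME [1] |
| ⟨⟨A⟩⟩ over a conjunction of existential goals | in NP [1] | **NP-complete** | in EXPTIME [1] |
| ⟨⟨1⟩⟩(∀F p ∧ ∀F q) | in NP [1] | **$\Sigma^0_1$-complete** | PTIME [4] |
| SCTL | in $\Delta^P_2$ [1] | **Turing equivalent to halting** | in EXPTIME [1] |

*Table 1: Model checking on untimed synchronous models with perfect information. Bold entries are proved below.*

### 4.1 Model Checking Two Goals

We build a turn-based model $M_{\mathcal T}$ from the superposition of $G$ and $D^+$, with initial state $\iota$.

- Subdivide every edge of colour $D^+$ by a state labelled p.
- Subdivide every edge of colour $G$ by a state labelled q.
- Label ⊤ with both p and q, label ⊥ with b, and give both a self-loop.

Agent 1 owns the tapes and agent 2 owns all other states. Counting strategies of agent 1 are then exactly the fillings.

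**Lemma 4.1.** *In $M_{\mathcal T}$, each goal below holds for $w$ at $\iota$ iff the condition beside it holds.*

| | Goal | Type | Condition |
|---|---|---|---|
| $\gamma_1$ | ∀F p | ∀U | $w$ passes $G$ |
| $\gamma_2$ | ∀(p R ¬b) | ∀R | $w$ is safe for $G$ |
| $\gamma_3$ | ∀F q | ∀U | $w$ passes $D^+$ |
| $\gamma_4$ | ∀(q R ¬b) | ∀R | $w$ is safe for $D^+$ |
| $\gamma_5$ | ∃(¬q U (p ∧ q)) | ∃U | $w$ passes $D^+$ |
| $\gamma_6$ | ∃G(¬b ∧ (q → p)) | ∃R | $w$ is safe for $D^+$ |

*Proof.* A path avoids p exactly as long as it follows a run of $G$ and has not reached ⊤. This gives the first two lines, and the next two are symmetric. The last two goals assert that some run of $D^+$ ends in ⊤, or avoids ⊥, respectively. Since $D^+$ has only one run, these are the stated conditions. ∎

**Theorem 4.2.** *Model checking the fixed formula* ⟨⟨1⟩⟩(∀F p ∧ ∀F q) *with counting strategies is $\Sigma^0_1$-hard on untimed turn-based models with two agents. The same holds for ⟨⟨1⟩⟩ applied to each of $\gamma_1\wedge\gamma_4$, $\gamma_1\wedge\gamma_5$, $\gamma_1\wedge\gamma_6$ and $\gamma_2\wedge\gamma_5$.*

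*Proof.* By Lemma 4.1, a filling that passes both tests satisfies all five conjunctions. A filling that satisfies any one of them is safe for both tests and passes at least one. By Proposition 3.7, each of the five formulas holds at $\iota$ iff $\mathcal T$ is solvable. ∎

In contrast with [3], no fixed number of thresholds is enough, and neither is any computable number.

**Theorem 4.3.** *For every computable function $f$ there is an untimed turn-based model $M$ in which agent 1 has a counting strategy for* ∀F p ∧ ∀F q*, but no $f(|M|)$-threshold strategy for it.*

*Proof.* Suppose that this fails for $f$, and put $k=f(|M_{\mathcal T}|)$. By Proposition 3.7 and Lemmas 3.4 and 4.1, $\mathcal T$ is solvable iff some code consists of at most $k+1$ constant blocks.

There are finitely many choices for the letters of these blocks. For each choice, take the block ends $0=b_0\le\dots\le b_{k+1}=n$ and the shifts $h,v$ as variables. The statement $u_i=a$ is a disjunction of inequalities $b_{j-1}<i\le b_j$. Thus the existence of such a code is a sentence of Presburger arithmetic. This would make solvability decidable, a contradiction. ∎

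### 4.2 Model Checking Full SCTL

The strategic modality quantifies over infinite words, so no arithmetical upper bound is apparent. We show that finitely described strategies suffice.

For a finite path consistent with $w$, let $c(u)$ be its number of departures from $u$. Its *configuration* is $(s,c)$, where $s$ is its last state. Its *flow* $F(u,a,u')$ counts its steps from $u$ to $u'$ taken on letter $a$. We allow sets $P,Q\subseteq S$ as arguments of goals.

**Lemma 4.4.** *We have $w,s_0\models\exists(P\,\mathrm R\,Q)$ iff there is a finite consistent path from $s_0$, contained in $Q$, which ends either in $P$ or in a set $Z\subseteq Q$ such that:*

(†) *for every $u\in Z$, each letter $a$ occurring in $w_u$ after position $c(u)$ satisfies $\delta(u,a)\cap Z\ne\emptyset$.*

*Proof.* A path ending in $P$ can be continued arbitrarily, and (†) allows a path ending in $Z$ to stay there forever. Conversely, a witness that meets $P$ can be cut at its first state in $P$. Otherwise, let $Z$ be the set of states that it visits infinitely often, and cut it at a point from which it stays in $Z$. The rest of the witness reads all the remaining letters of each $w_u$ with $u\in Z$, which gives (†). ∎

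A letter is *recurrent at $s$* if it occurs infinitely often in $w_s$. Fix $N_0$ such that, in every $w_s$, all letters after position $N_0$ are recurrent. For $N\ge N_0$, an *$N$-variant* of $w$ agrees with each $w_s$ up to position $N$, and afterwards uses only letters recurrent at $s$. Increasing $N$ shrinks the set of $N$-variants.

**Lemma 4.5.** *If $w$ satisfies a goal at $s_0$, then for some $N$ all $N$-variants of $w$ do.*

*Proof.* A goal ∃U has a finite witness. A goal ∀U is fulfilled within a bounded number of steps, by König's lemma. For ∃R, take the path from Lemma 4.4 and let $N$ exceed its length. Every letter occurring in a variant at $u$ after position $c(u)$ also occurs in $w_u$ after that position, so (†) is preserved.

It remains to treat $\forall(P\,\mathrm R\,Q)$. Call a finite consistent path from $s_0$ *live* if it never departs from a state of $P$. The goal says that all live paths end in $Q$. Let $K$ be the closure of the set of configurations of live paths for $w$, taken in the compact space $S\times(\mathbb N\cup\{\infty\})^S$. Every point of $K$ has its state in $Q$.

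**Step 1: closure under recurrent letters.** Let $(s,c)\in K$ with $s\notin P$. Let $a=w_s[c(s)+1]$ if $c(s)$ is finite, and otherwise let $a$ be any letter recurrent at $s$. We show that

$$(s',c+e_s)\in K\qquad\text{for all }s'\in\delta(s,a),\tag{3}$$

where $e_s$ is the unit vector and $\infty+1=\infty$.

Take live paths $\rho_k$ whose configurations $(s,c_k)$ converge to $(s,c)$, with $c_k$ equal to $c$ on the finite coordinates of $c$. If $c(s)$ is finite, extending each $\rho_k$ to $s'$ proves (3).

Suppose that $c(s)=\infty$. By Dickson's lemma, we may pass to a subsequence whose flows $F_k$ are componentwise non-decreasing. Fix $k$, and choose $l>k$ such that $a$ occurs in $w_s$ at a position in $(c_k(s),c_l(s)]$.

The flow $F=F_l-F_k$ is non-negative. Its inflow equals its outflow at every state, since the two paths have the same endpoints. For each $u$, its letter counts are those of $w_u$ on the positions $(c_k(u),c_l(u)]$. We can therefore assign a successor to each of these positions in accordance with $F$.

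Extend $\rho_k$ by following the assigned successors for as long as possible. The extension cannot get stuck at $u\neq s$, because it would then have entered $u$ more often than $F$ leaves $u$. So it uses all the assigned positions of $s$. Interrupt it at $s$ when it is about to read $a$, and move to $s'$.

The result is a live path with configuration $(s',c')$, where $c_k\le c'\le c_l$. Letting $k\to\infty$ proves (3).

**Step 2: a finite invariant.** For $x=(s,c)\in K$, let $O_x$ be the set of points $(s,d)$ such that $d(u)=c(u)$ where $c(u)$ is finite, and $d(u)\ge N_0$ elsewhere. This is an open neighbourhood of $x$. Moreover, $x'\in K\cap O_x$ implies $O_{x'}\subseteq O_x$.

By compactness, there is a finite $X\subseteq K$ such that $O=\bigcup_{x\in X}O_x$ contains $K$. It follows that $O_{x'}\subseteq O$ for all $x'\in K$. Choose $N$ greater than $N_0$ and than all finite coordinates of the points of $X$.

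Let $w'$ be an $N$-variant. We show by induction that every live path for $w'$ has its configuration in $O$. The initial configuration lies in $K$. For the step, let $(s,d)\in O_x$, where $x=(s,c)\in X$ and $s\notin P$. Put $a=w'_s[d(s)+1]$ and take $s'\in\delta(s,a)$.

If $c(s)$ is finite, then $d(s)=c(s)<N$, so $a=w_s[c(s)+1]$. Otherwise $d(s)\ge N_0$, so $a$ is recurrent. In both cases (3) gives $x'=(s',c+e_s)\in K$, and $(s',d+e_s)\in O_{x'}\subseteq O$.

All points of $O$ have their state in $Q$, so $w'$ satisfies the goal. ∎

**Theorem 4.6.** *On untimed synchronous models with perfect information, restricting counting strategies to those with a finite cut-off does not change the semantics of SCTL. Model checking $\langle\!\langle A\rangle\!\rangle\gamma$, where $\gamma$ contains no strategic modality, is $\Sigma^0_1$-complete. Model checking full SCTL is Turing equivalent to the halting problem.*

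*Proof.* Fix $w$. We show by induction on $\gamma$ that, for some $N$, all $N$-variants satisfy $\gamma$ at the same states as $w$.

Formulas $\varphi$ do not depend on the strategy, the Boolean cases are immediate, and ∀X reads only first letters. For until and release, the induction hypothesis fixes the truth sets of the two arguments. The negation of a goal is again a goal, with ∀ and ∃ exchanged, U and R exchanged, and the arguments complemented. Apply Lemma 4.5 at each state to whichever of the two holds, and take the largest $N$.

Some $N$-variant has cut-off $N$: after position $N$, repeat one recurrent letter at each state. This proves the first statement.

Strategies with a finite cut-off can be enumerated. Under a strategy with cut-off $N$, every path quantifier can be evaluated in the finite graph on $S\times\{0,\dots,N\}^S$, where counts are capped at $N$. This gives membership in $\Sigma^0_1$ for one modality. An oracle for halting then evaluates nested modalities from the inside out. The lower bounds come from Theorem 4.2. ∎

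### 4.3 Model Checking Release Goals and Existential Goals

Two fragments remain decidable. The second uses the classical last-exit argument [10] in the following form.

**Lemma 4.7.** *Let $F$ assign natural numbers to the triples $(u,a,u')$ with $u'\in\delta(u,a)$, and let $c(u)$ be its outflow at $u$. Then $F$ is the flow of a path from $s_0$ to $s$ consistent with $w$ iff:*

- *(F1) outflow minus inflow at each $u$ equals $[u=s_0]-[u=s]$;*
- *(F2) $\sum_{u'}F(u,a,u')$ is the number of occurrences of $a$ among the first $c(u)$ letters of $w_u$;*
- *(F3) there is a map $\nu$ on $\{u\ne s:c(u)>0\}$ such that $F(u,w_u[c(u)],\nu(u))>0$, and iterating $\nu$ always leads to $s$.*

*Proof.* Given a path, let $\nu(u)$ be the state following the last occurrence of $u$. All three conditions then hold.

Conversely, use (F2) to assign successors to positions in accordance with $F$, assigning $\nu(u)$ to the last position of $u$ wherever $\nu$ is defined. Follow the assignment from $s_0$ until it gets stuck. By (F1), this happens at $s$. The unused flow is balanced and has no outflow at $s$.

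If some $u$ has an unused position, its last position is unused. Then $\nu(u)$ has unused inflow, and hence unused outflow. Iterating gives unused outflow at $s$, a contradiction. ∎

**Theorem 4.8.** *On untimed synchronous models with perfect information, model checking ⟨⟨A⟩⟩ over a conjunction of goals with counting strategies is NP-complete in each of the following cases, the number of goals being part of the input:*

*(a) all goals have type* ∀R *or* ∃R*;*

*(b) all goals have type* ∃U *or* ∃R*.*

*Proof.* **Upper bound for (a).** We show that if $w$ satisfies a release goal, so does the memoryless strategy $s\mapsto w_s[1]$. It is then enough to guess a memoryless strategy and run CTL model checking, as in [1].

For $\forall(P\,\mathrm R\,Q)$, let $Z\subseteq Q$ be the set of last states of live paths for $w$. If $s\in Z\setminus P$, cutting a live path at its first visit to $s$ shows that $\delta(s,w_s[1])\subseteq Z$. So all live paths of the memoryless strategy stay in $Z$.

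For $\exists(P\,\mathrm R\,Q)$, let $Z\subseteq Q$ consist of the states of a witness, up to and including its first state in $P$ if there is one. First visits show that $\delta(s,w_s[1])$ meets $Z$ for each $s\in Z\setminus P$. This yields a witness for the memoryless strategy.

**Upper bound for (b).** Let there be $k$ goals. A goal $\exists(P\,\mathrm U\,Q)$ is certified by a finite path that departs only from $P$ and ends in $Q$. A goal ∃R is certified as in Lemma 4.4. Describe the $j$-th path by an unknown flow $F_j$ with outflow $c_j$. Guess its last state, the support of $F_j$, the map $\nu_j$, and the set $Z_j$ if one is needed.

For each state $u$, guess the order, with ties, of $0,c_1(u),\dots,c_k(u)$. These numbers divide $w_u$ into at most $k$ non-empty finite segments and an infinite tail. Guess the set of letters and the last letter of each segment, and one letter for the tail. A constant tail is enough, since replacing a tail by repetitions of one of its letters preserves (†).

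Condition (F3), condition (†) and the requirements involving $P$ and $Q$ depend only on these guesses. Introduce a variable for the number of occurrences of each letter in each segment. Then (F1), (F2) and agreement with the guesses form a system of linear constraints over $\mathbb N$ of polynomial size.

Every winning strategy gives a solution for some guess. Conversely, a solution gives a winning strategy by Lemma 4.7: write the letters of each segment in any order that ends with the guessed last letter. Integer feasibility is in NP [13].

**Lower bound.** Given a CNF formula, let agent 2 choose a variable and agent 1 then choose one of its two literals, which are sink states. For each clause $j$, let $\mathsf q_j$ hold everywhere except at the literals outside that clause. Each variable is visited at most once. Hence $\langle\!\langle1\rangle\!\rangle\bigwedge_j\exists\mathrm G\,\mathsf q_j$ holds iff the formula is satisfiable. This conjunction belongs to both fragments. ∎

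We obtain a complete classification by operators.

**Theorem 4.9.** *Fix a list of $k\ge2$ types from* {∀U, ∀R, ∃U, ∃R}*, with repetitions allowed. Consider model checking ⟨⟨A⟩⟩ over a conjunction of $k$ goals of these types, with counting strategies, on untimed synchronous models with perfect information. The problem is $\Sigma^0_1$-complete if both* ∀ *and* U *occur in the list. Otherwise it is in NP.*

*Proof.* If ∀ or U is absent, Theorem 4.8 applies. Otherwise the list contains ∀U together with a second entry, or it contains both ∀R and ∃U. These are the five cases of Theorem 4.2. Any further goals can be given the arguments true and true. The upper bound comes from Theorem 4.6. ∎

## 5 The Timed Case

An untimed model is a continuous-time model without clocks, and unit durations turn it into a discrete-time model. So Theorem 4.2 also holds for STCTL in both settings. Here counting strategies count arrivals at global states and, like the strategies of [1], do not read clocks.

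With clocks, the second goal can be absorbed into the model.

**Corollary 5.1.** *On the continuous-time synchronous models of [1], which allow guards on clock differences, model checking* ⟨⟨1⟩⟩∀F(p ∧ q) *with counting strategies is undecidable for two agents and two clocks.*

*Proof.* In $M_{\mathcal T}$, give agent 2 clocks $x,x'$ and impose no invariants. Add a new initial state whose only transition leads to $\iota$ and resets $x'$. From then on, $x-x'$ is constant. It can be zero or positive, depending on the initial delay.

At each state labelled only p, guard the existing edge by $x-x'>0$ and add an edge to ⊤ guarded by $x-x'=0$. At each state labelled only q, do the same with the guards exchanged. All these states belong to agent 2.

The executions with $x-x'=0$ all reach ⊤ iff the strategy satisfies ∀F p in $M_{\mathcal T}$. The remaining executions all reach ⊤ iff it satisfies ∀F q. The claim follows from the proof of Theorem 4.2. ∎

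## 6 Conclusions and Future Work

The decidability results of [1] do not extend to counting strategies, even for two reachability goals in untimed models with perfect information. For such models, a finite cut-off always suffices, but it admits no computable bound. Among conjunctions of two or more goals classified by their operators, only the release fragment and the existential fragment remain decidable.

Our upper bounds use the absence of hidden information. We leave open the exact degree of undecidability when agents count visits to local states, when the model has clocks, and when counts are retained across nested path quantifiers.
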